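# A Short Proof of *NP*-Hardness in Hierarchical-Tree Clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** Křivánek and Morávek proved that it is *NP*-hard to fit a hierarchical tree with integer levels to a dissimilarity matrix with least total absolute error, whether the height is free or fixed at any $q\ge3$. We derive this theorem directly from vertex cover, without gadgets. One object is added to the graph, and $q-3$ more if the height is prescribed. The reduction uses the dissimilarity $3/2$. A second short reduction uses only the dissimilarities 1 and 2. It recovers their results on binary matrices (free height and height 3) and on Zahn's problem of approximating a symmetric relation by an equivalence.

## I. Introduction and Statement of the Main Result

Hierarchical clustering describes the dissimilarities within a finite set of objects by a chain of ever coarser partitions. Křivánek and Morávek [9] showed that finding a best chain is *NP*-hard. Their proof takes ten lemmas. It passes from exact cover to partition into triangles through a twelve-vertex gadget, and then bounds the number of edges in every subgraph of the resulting graph.

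Their argument concerns matrices with off-diagonal entries 1 and 2. In that case the problem amounts to what is now called *cluster editing*, or *correlation clustering on complete graphs*, and several other hardness proofs are known. They start from partition into triangles [2], exact cover [11], 3-satisfiability [8], or a restricted 2-satisfiability optimization problem [1]. The simplest known to us is that of Komusiewicz and Uhlmann [8], which builds a cycle for each variable and a gadget for each clause.

Our main observation is that the theorem of [9] needs no such construction. The levels of a tree are integers but the dissimilarities need not be, and a pair with dissimilarity $3/2$ costs the same at level 1 as at level 2. Any chosen pairs can therefore be made irrelevant, and a star then suffices to encode vertex cover.

The star encoding itself is known. It goes back to work on multicuts [5] and is used for correlation clustering with missing pairs in [6, Theorem 5.9] and [4, Sect. 3.3]. Our contribution in Sect. II is to apply it directly to hierarchical trees, for all heights at once. We prove everything that we use except the *NP*-completeness of vertex cover.

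We keep the definitions of [9]. Let $\Omega$ be a finite set of at least three objects. A *dissimilarity matrix* $D=(d(x,y))_{x,y\in\Omega}$ is a real symmetric matrix with zero diagonal and positive entries elsewhere. It is *binary* if all its off-diagonal entries are 1 or 2. A *hierarchical tree* of *height* $q$ over $\Omega$ is a sequence $T=((P_1,l_1),\ldots,(P_q,l_q))$ such that

(i) $P_1,\ldots,P_q$ are partitions of $\Omega$, each properly refining the next;

(ii) $P_1$ consists of singletons and $P_q=\{\Omega\}$;

(iii) the *levels* $0=l_1<l_2<\cdots<l_q$ are integers.

Write $u_T(x,y)$ for the least level at which $x$ and $y$ share a class, and put

$$F(T)=\sum_{\{x,y\}}|d(x,y)-u_T(x,y)|.$$

Here and below, pairs are unordered and consist of distinct objects.

Problems $\mathsf{HIC}$ and $\mathsf{HIC}_q$:

INSTANCE: A set $\Omega$ and a dissimilarity matrix $D$ on it;

PROBLEM: Find a tree minimizing $F$ among all hierarchical trees over $\Omega$ (for $\mathsf{HIC}$), or among those of height exactly $q$ (for $\mathsf{HIC}_q$). //

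**Theorem** (Křivánek and Morávek). *$\mathsf{HIC}$ is NP-hard, and so is $\mathsf{HIC}_q$ for every $q\ge3$.*

Section II contains the whole proof. Section III treats the two further results of [9], on binary matrices and on Zahn's problem.

## II. Proof of the Main Result

A *vertex cover* of a simple graph $G=(V,E)$ is a set of vertices meeting every edge. Let $\tau(G)$ be the least size of a vertex cover. The following problem is *NP*-complete [7].

Problem $\mathsf{VC}$:

INSTANCE: A graph $G=(V,E)$ with $E\ne\emptyset$ and a positive integer $t$;

QUERY: Is $\tau(G)\le t$? //

For $W\subseteq V$, let $\nu(W)$ be the number of edges with no end in $W$. Adding to $W$ one end of each such edge gives a vertex cover, so

$$|W|+\nu(W)\ge\tau(G).\tag{1}$$

We first pass from trees to single partitions. For a partition $P$ of $\Omega$ put

$$c(P)=\sum_{\{x,y\}\text{ in one class}}\bigl(d(x,y)-1\bigr)\;+\sum_{\{x,y\}\text{ separated}}\bigl(2-d(x,y)\bigr).$$

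Call $P$ *nontrivial* if $1<|P|<|\Omega|$.

Given $q\ge3$, extend $(\Omega,D)$ as follows. Let $\Omega_2=\Omega$. For $j=3,\ldots,q-1$ take a new object $z_j$ and set

$$\Omega_j=\Omega_{j-1}\cup\{z_j\},\qquad d(z_j,x)=j\quad(x\in\Omega_{j-1}).$$

Call the resulting instance on $\Omega_{q-1}$ the *$q$-extension*. The 3-extension is $(\Omega,D)$ itself.

**Lemma 1.** *Suppose that the off-diagonal entries of $D$ lie in $[1,2]$ and that $c$ attains its minimum at a nontrivial partition $P^*$. Then, for every $q\ge 3$, both $\mathsf{HIC}$ and $\mathsf{HIC}_q$ have optimal value $c(P^*)$ on the $q$-extension.*

*Proof.* Let $T$ be a tree of any height over $\Omega_{q-1}$. Take its last partition of level at most 1 and restrict it to a partition $P$ of $\Omega$. Since levels are integers, $u_T=1$ on the pairs within a class of $P$, and $u_T\ge2$ on the other pairs of $\Omega$. Comparing term by term gives $F(T)\ge c(P)\ge c(P^*)$.

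Conversely, take the classes of $P^*$ at level 1 and the class $\Omega_j$ at level $j$, for $2\le j\le q-1$. Let all other classes be singletons, including all those at level 0. Since $P^*$ is nontrivial, this is a tree of height exactly $q$. It fits every pair containing a new object exactly, and the pairs of $\Omega$ contribute $c(P^*)$. □

Now let $G=(V,E)$ be a graph with $E\ne\emptyset$, and let $\mu$ be its number of nonadjacent pairs. Take one new object $r$, put $\Omega=V\cup\{r\}$, and define, for distinct $v,w\in V$,

$$d(r,v)=1,\qquad d(v,w)=\begin{cases}2&\text{if }\{v,w\}\in E,\\ 3/2&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 2.** *For the matrix (2), the minimum of $c$ is $\mu/2+\tau(G)$, and it is attained at a nontrivial partition.*

*Proof.* Given $P$, let $W$ be the set of vertices outside the class of $r$. The pairs containing $r$ contribute $|W|$ to $c(P)$. Each nonadjacent pair of $G$ contributes $1/2$, whether or not it is separated. Hence

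$$c(P)=\mu/2+|W|+(\text{number of edges of $G$ lying within a class}).$$

An edge with no end in $W$ lies within the class of $r$. By (1), therefore, $c(P)\ge\mu/2+\tau(G)$.

Equality holds if $W$ is a minimum vertex cover and $P$ consists of $\Omega\setminus W$ and singletons. This partition is nontrivial because $1\le\tau(G)\le|V|-1$. □

*Proof of the Theorem.* For fixed $q\ge3$, the $q$-extension of (2) is computable from $G$ in polynomial time. By Lemmas 1 and 2, any solution $T$ of $\mathsf{HIC}$ or $\mathsf{HIC}_q$ on this instance satisfies $F(T)=\mu/2+\tau(G)$. Evaluating $F(T)$ thus decides $\mathsf{VC}$. □

## III. Binary Matrices and Approximation of a Symmetric Relation by an Equivalence

The following problem is the decision version of a question of Zahn [12].

Problem $\mathsf{S}\triangle\mathsf{E}$:

INSTANCE: A symmetric relation $s$ on a finite set $Z$ and a positive integer $K$;

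QUERY: Is there an equivalence relation $\rho$ on $Z$ with $|s\triangle\rho|\le K$? //

**Proposition** (cf. [9]). *$\mathsf{HIC}$ and $\mathsf{HIC}_3$ remain NP-hard for binary matrices, and $\mathsf{S}\triangle\mathsf{E}$ is NP-complete.*

The value $3/2$ is no longer available, but inequality (1) still does the work. Our construction is closest to that of [8]. We use its clause gadget with two triangles instead of three, and we replace its variable cycles by paths, one for each vertex of $G$. Counting errors on induced three-vertex paths is a standard device [2, 8]. With paths, a single count applies to every partition, so optimal partitions need not be classified or brought into a normal form.

Let $G=(V,E)$ have $m\ge1$ edges. Define a graph $H$ in two steps.

(i) For each $v\in V$, with incident edges $e_1,\ldots,e_k$ (so $k=\deg v$), take a path $v_0v_1\ldots v_{2k+1}$ on new vertices. For $1\le i\le k$, call its edge $L(v,e_i)=\{v_{2i-1},v_{2i}\}$ a *link*.

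(ii) For each $e=\{v,w\}\in E$, take a new vertex, also called $e$, and join it to the four vertices of $L(v,e)\cup L(w,e)$.

Let $\Omega$ be the vertex set of $H$. Put $d=1$ on the edges of $H$ and $d=2$ on all other pairs. Then $c(P)$ counts the *errors* of $P$: the edges of $H$ that are separated and the non-edges that lie within a class. By transitivity,

$$\text{one of the three pairs of any induced path }xyz\text{ of }H\text{ is an error.}\tag{3}$$

**Lemma 3.** *For this binary matrix, the minimum of $c$ is $4m+\tau(G)$, and it is attained at a nontrivial partition.*

*Proof.* Let $W$ be a minimum vertex cover. For $v\notin W$, delete the $\deg v$ links from the path of $v$. For $v\in W$, delete the other $\deg v+1$ edges of the path instead. For each $e\in E$, choose an end $v\in W$, keep the two edges from $e$ to $L(v,e)$, and delete the other two edges at $e$. The remaining components are single vertices, single edges and $m$ triangles. They form a nontrivial partition whose errors are exactly the deleted edges. Since $\sum_v\deg v=2m$, there are $4m+\tau(G)$ of these.

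Conversely, let $P$ be any partition. Let $W$ now be the set of those $v\in V$ whose path has a link lying within a class. We count errors in two places.

(α) *The pairs within the path of $v$ include at least $k=\deg v$ errors, and at least $k+1$ if $v\in W$.* Consider the induced paths $v_{j-1}v_jv_{j+1}$, $1\le j\le2k$. Two of them share a pair only if their indices are consecutive. So (3), applied with $j=1,3,\ldots,2k-1$, gives $k$ distinct errors. If the link $\{v_{2i-1},v_{2i}\}$ lies within a class, use instead the $k+1$ indices

$$j=1,3,\ldots,2i-1\quad\text{and}\quad j=2i,2i+2,\ldots,2k.$$

The only shared pair is now that link, which is not an error.

(β) For $e=\{v,w\}\in E$, write $L(v,e)=\{a,a'\}$ and $L(w,e)=\{b,b'\}$. *The four edges at $e$ and the four pairs between these two links include at least two errors, and at least three if $v,w\notin W$.* The induced paths $aeb$ and $a'eb'$ share no pair, so (3) gives two errors. If $v,w\notin W$, both links are separated, so we may choose the names so that $a'$ and $b'$ lie outside the class of $e$. Then $\{e,a'\}$ and $\{e,b'\}$ are errors, and $aeb$ gives a third.

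No pair in (β) lies within the path of a vertex, and distinct links are disjoint. Hence no pair is counted twice. Summing and using (1), we obtain

$$c(P)\ge(2m+|W|)+(2m+\nu(W))\ge4m+\tau(G).\qquad\square$$

*Proof of the Proposition.* The graph $H$ has $5m+2|V|$ vertices and is computable in polynomial time. By Lemma 3 and Lemma 1 with $q=3$, both $\mathsf{HIC}$ and $\mathsf{HIC}_3$ have optimal value $4m+\tau(G)$ on its binary matrix. This proves the first assertion.

Next put $Z=\Omega$ and $s=\{(x,y)\in Z\times Z\mid d(x,y)\le1\}$. An equivalence $\rho$ whose classes form the partition $P$ satisfies $|s\triangle\rho|=2c(P)$. So the instance with $K=8m+2t$ has a positive answer exactly when $\tau(G)\le t$. The problem is in *NP*, with $\rho$ as a certificate. □

*Remarks.* 1) Lemmas 1 and 3 give a second proof of the whole Theorem, using only integer matrices.

2) This second proof also works if real levels are allowed (cf. [3, Sect. 9.1]). Only the lower bound in Lemma 1 needs a new argument. For $1\le\theta<2$, let $P_\theta$ be the partition of $\Omega$ defined by $u_T(x,y)\le\theta$. When $D$ is binary, the values of $\theta$ for which $\{x,y\}$ is an error of $P_\theta$ form an interval of length at most $|d(x,y)-u_T(x,y)|$. Hence $F(T)\ge\int_1^2c(P_\theta)\,d\theta\ge c(P^*)$.

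3) The graph $H$ has maximum degree four. Lemma 3 therefore also gives the known hardness of cluster editing under this degree bound; see the introduction of [10] for references.
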